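# Speed Limits of Extremum Seeking with Quadrature Dithers and Time-Invariant Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an $n$-dimensional static quadratic map, we determine how fast gradient-based extremum seeking (ES) can converge locally when the dither frequencies do not exceed $\Omega$. The Hessian is only known to have its spectrum in an interval with endpoint ratio $\kappa\ge2$. In the schemes considered, each frequency drives a sine–cosine pair of inputs ($n\ge4$ is even), and both inputs of a pair are filtered alike. The filters are linear and time-invariant, of any order and with any delays. Up to absolute constants, the best worst-case decay rate is $\Omega/(n\sqrt\kappa)$. If filtering is allowed only before the demodulator and $\kappa\le2^{\sqrt n}$, it is $\Omega/(n\kappa\ln n)$. The upper bounds hold for all gains and are proved without averaging. They are matched by explicit designs with a single time-delay, in which the estimate converges exactly to the extremum point. These designs also work with one sine per input.

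**Index Terms:** Extremum seeking, Fundamental limitations, Time-delay, Gain margin.

## I. Introduction

ES tunes the inputs of an unknown map by adding a dither to them and correlating the dither with the measured output. Its stability theory goes back to Krstić and Wang [1] and rests on averaging. In [2], [3], dynamic compensators were added to speed up the adaptation. In [4], [5], momentum methods were realized as averaged systems of ES loops. The decay rate of an averaged system can be made arbitrarily large by the choice of gains, but the actual loop is guaranteed to follow it only if the dither is fast enough. In applications the dither frequencies are limited by the hardware.

Quantitative results address this trade-off. Finite gains were studied by higher-order averaging in [6], and regional estimates were obtained in [7]. In [8], Zhu and Fridman used a time-delay approach to bound the admissible dither period. In [9], Yang and Fridman treated $n$ inputs and a largely uncertain Hessian, and observed that a larger gain raises the certified decay rate but shortens the certified period. Constructive bounds are now also available for unbiased ES under large unknown delays [10].

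All these conditions are sufficient, and each concerns a particular scheme. With $n$ inputs, frequencies up to $\Omega$ and Hessian uncertainty ratio $\kappa$, the rate certified in [9] for equal gains and amplitudes is at most of order $\Omega/(n^3\kappa^2)$ (see Section III-B). Such results leave open how much of the slowness is due to the analysis, how much to the scheme, and how much is unavoidable. To our knowledge, no limit on the decay rate that holds for all gains and filters has been available.

In this paper, we find this limit, up to absolute constants, for the local decay rate of schemes with quadrature dithers (one sine–cosine pair of identically filtered inputs per frequency) and linear time-invariant filters. For even $n\ge4$ and $\kappa\ge2$, the contributions are as follows.

First, no such scheme is faster than a constant times $\Omega/(n\sqrt\kappa)$. Second, without a filter between the demodulator and the integrator the limit drops to $\Omega/(n\kappa\ln n)$, provided $\kappa\le2^{\sqrt n}$. Third, explicit designs attain both orders for all admissible Hessians and all extremum values. The low-pass filter of classical ES, often treated as optional, is therefore worth a factor of order $\sqrt\kappa\ln n$, and a first-order filter already gives all of it. For the unfiltered scheme of [9], which has one sine per input, we prove a separate limit that holds for all gains.

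Several ideas are borrowed. The first upper bound adapts Tannenbaum's solution of the gain margin problem [11]. That solution was used in [12], [13] to explain the optimality of Polyak's heavy-ball method [14]; see [15] for related limits in online optimization. In those works the full gradient is measured, and the obstruction is the one-step delay of a discrete-time algorithm. Here one scalar is measured continuously, and the obstruction is interference between neighbouring frequencies. The logarithm has a counterpart in Oswald's analysis of successive over-relaxation [16]. Exact time-invariant models of sine–cosine loops are known in adaptive disturbance cancellation [17]. Our time-delay filter comes from repetitive control [18], and moving averages were used in ES in [19].

Section II presents the upper bounds. Section III gives the designs, the resulting sharp orders and examples. Section IV concludes, and the Appendix contains the proofs.

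**Notation:** $|\cdot|$ is the Euclidean norm, $\mathrm i=\sqrt{-1}$ and $D=\mathrm d/\mathrm dt$. A quasi-polynomial $p(\lambda)$ is a finite sum of terms $c\lambda^k\mathrm e^{-\tau\lambda}$ with $\tau\ge0$, and $p(D)$ is the corresponding differential-delay operator. The space $L^2=L^2(0,T)$ has the inner product $\langle f,g\rangle=\frac1T\int_0^Tf\bar g\,\mathrm dt$. Hilbert space and operator norms are denoted by $\|\cdot\|$.

## II. Upper Bounds on the Decay Rate

### A. ES with Quadrature Dithers

Consider the static map

$$y=Q^*+\tfrac12(\theta-\theta^*)^{\mathrm T}H(\theta-\theta^*),\qquad\theta\in\mathbf R^n,\tag{1}$$

where $Q^*$, $\theta^*$ and $H=H^{\mathrm T}$ are unknown. We assume the following.

**A1** $H_mI\le H\le H_MI$ with known $0<H_m<H_M$. We write $\kappa=H_M/H_m$.

Let $n=2m\ge4$, and combine consecutive inputs into complex numbers $\theta_1,\dots,\theta_m$. We consider the schemes

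$$\begin{aligned}
\theta_j&=\hat\theta_j+a_j\mathrm e^{\mathrm i\omega_jt},\\
p_0(D)u&=r_0(D)y,\\
Dp_j(D)\hat\theta_j&=r_j(D)\big[\mathrm e^{\mathrm i\omega_jt}u\big],\qquad j=1,\dots,m.
\end{aligned}\tag{2}$$

Here $0<\omega_1<\dots<\omega_m\le\Omega$, $a_j\in\mathbf C$, and $p_j,r_j$ are arbitrary quasi-polynomials, with real coefficients for $j=0$.

The *prefilter* $r_0/p_0$ may be, for example, a washout filter. The *channel filters* $r_j/p_j$ contain the gains, demodulation phases, low-pass filters and compensators. We say that (2) is of *integrator type* if $p_j=1$ and $r_j$ is constant for all $j\ge1$. The prefilter remains arbitrary in this case.

We call $\hat\theta\equiv\theta^*$, $u\equiv0$ the *rest solution* whenever it solves (1), (2). Let $S(t)\in\mathbf R^n$ be the dither vector. The linearization about the rest solution is

$$p_0(D)u=r_0(D)\big[S^{\mathrm T}H\xi\big],\qquad Dp_j(D)\xi_j=r_j(D)\big[\mathrm e^{\mathrm i\omega_jt}u\big].\tag{3}$$

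**Definition 1.** A scheme *guarantees the decay rate* $\delta>0$ if, for every map that satisfies A1 and has the rest solution, all locally bounded solutions of (3) are $\mathrm O(\mathrm e^{-\delta t})$.

This requirement is deliberately weak, which strengthens the upper bounds. It does not restrict the overshoot or the region of attraction. It also involves no large offsets: $Q^*$ plays no role if $r_0(0)=0$, and otherwise the rest solution forces $|Q^*|\le\frac12H_M\sum|a_j|^2$. The designs of Section III satisfy much more.

### B. Bounds for Arbitrary Gains and Filters

**Theorem 1.** *If a scheme (2) guarantees the decay rate $\delta$, then*

$$\delta\le\frac{\sqrt\kappa}{\kappa-1}\min_{j}(\omega_{j+1}-\omega_j)\le\frac{2\sqrt\kappa}{\kappa-1}\cdot\frac{\Omega}{n-2}.\tag{4}$$

**Proof.** See Appendix A1. ∎

**Theorem 2.** *Let a scheme (2) of integrator type guarantee the decay rate $\delta$. Then, for every set $J$ of $q\ge2$ indices,*

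$$\delta\le\frac{\pi q}{(\kappa-1)\sum_{j,k\in J,\ j\ne k}A_{jk}},\qquad A_{jk}=\frac1{|\omega_j-\omega_k|}-\frac1{\omega_j+\omega_k}.\tag{5}$$

*In particular, if $q$ of the frequencies lie in $[2^{-P}\Omega,\Omega]$ and $q>2P+2$, then*

$$\delta\le\frac{3\pi\,\Omega}{(\kappa-1)\,q\,\ln\frac{q}{2P+2}}.\tag{6}$$

**Proof.** See Appendix A2. ∎

**Remark 1.** Both proofs use only diagonal Hessians, for which the averaged channels are decoupled. The limits come from an interaction that averaging discards. In a scheme of integrator type, channel $k$ responds at the frequency of channel $j$ with a gain proportional to $1/|\omega_j-\omega_k|$ and to its own uncertain curvature. The sum of these responses produces the logarithm.

**Remark 2.** Theorem 1 extends to smooth finite-dimensional nonlinear schemes

$$\dot\theta_j=\mathrm e^{\mathrm i\omega_jt}\varphi_j(\zeta,y),\qquad\dot\zeta=f(\zeta,y).$$

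Let $f(\zeta_*,y_*)=0$ and $a_j=\varphi_j(\zeta_*,y_*)/(\mathrm i\omega_j)$. For the Hessians of Appendix A1 and $Q^*=y_*-\frac12\sum h_j|a_j|^2$, the motion $\theta_j=\theta_j^*+a_j\mathrm e^{\mathrm i\omega_jt}$ is a solution. In rotating coordinates its linearization is time-invariant. The characteristic polynomial is affine in $h$, because the loop is closed through one scalar, and it vanishes at $-\mathrm i\omega_j$ when $h_j=0$. The proof uses nothing else, so (4) bounds the worst-case rate of attraction of this motion. If $\zeta$ is absent, as in bounded ES [20] with quadrature pairs, then (5) and (6) hold as well.

Next we consider the unfiltered scheme of [9], for any $n\ge1$:

$$\theta=\hat\theta+S(t),\qquad S_i(t)=a_i\sin\omega_it,\qquad\dot{\hat\theta}_i=\frac{2k_i}{a_i}\sin(\omega_it)\,y,\tag{7}$$

where $0<\omega_i\le\Omega$. It is not of the form (2), and its estimate keeps oscillating. We therefore bound the rate at which neighbouring solutions approach each other.

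**Proposition 1.** *Let $H=H_mI$ and $Q^*>0$. Consider any solution of (1), (7) on $[0,\infty)$, and let $R=\limsup_{t\to\infty}|\theta(t)-\theta^*|$. If all solutions of the linearization along it are $\mathrm O(\mathrm e^{-\delta t})$, then, with $a=(a_1,\dots,a_n)$,*

$$\delta\le\frac{\Omega|a|}{n}\min\left\{\frac12\sqrt{\frac{H_m}{Q^*}},\ \frac{H_mR}{\sqrt2\,Q^*}\right\}.\tag{8}$$

**Proof.** See Appendix A3. ∎

**Remark 3.** Suppose that (7) must tolerate the offset $Q^*=\frac12H_M|a|^2$. Then (8) gives $\delta\le\Omega/(n\sqrt{2\kappa})$ for all gains. If the ultimate bound on $|\hat\theta-\theta^*|$ must also be at most $|a|$, then $R\le2|a|$ and $\delta\le2\sqrt2\,\Omega/(n\kappa)$.

## III. ES Designs That Attain the Bounds

### A. A Time-Delay Filter

Let $T>0$ and $\Delta=2\pi/T$. Let $s:\mathbf R\to\mathbf R^n$ be continuous and satisfy

$$s(t+T)=-s(t),\qquad\frac1T\int_0^Ts(t)s^{\mathrm T}(t)\,\mathrm dt=I,\qquad|s(t)|^2\le2n.\tag{9}$$

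With $\omega_j=(j-\frac12)\Delta$, two such dithers are

- the quadrature dither $s_j=\sqrt2\,\mathrm e^{\mathrm i\omega_jt}$, $j\le m$, whose highest frequency is $\Omega=(n-1)\Delta/2$;
- the sine dither $s_i=\sqrt2\sin\omega_it$, $i\le n$, whose highest frequency is $\Omega=(2n-1)\Delta/2$.

For an amplitude $a>0$ and $\beta=\mathrm e^{-2\delta T}$, consider

$$\begin{aligned}
\theta&=\hat\theta+as(t),&\ell(D)\hat\theta&=-\frac\gamma a\,s(t)u,\\
u&=\mathrm e^{-\delta T}(y-\eta),\qquad&\eta(t+T)&=\beta\eta(t)+(1-\beta)y(t),
\end{aligned}\tag{10}$$

with one of the following tunings.

| | $\ell(\lambda)$ | $\delta$ | $\gamma$ |
|---|---|---|---|
| Design I | $\lambda$ | $\dfrac{\Delta}{20\kappa(3+\ln n)}$ | $\dfrac{2\delta}{H_m}$ |
| Design II | $\lambda(\lambda+4\delta)$ | $\dfrac{\Delta}{20\sqrt\kappa}$ | $\dfrac{16\delta^2}{H_m}$ |

At $\hat\theta=\theta^*$ the output equals $y_e=Q^*+\frac{a^2}2s^{\mathrm T}Hs$. This signal is $T$-periodic, and $\eta$ learns it. Hence the rest solution exists for every map, with $\eta=y_e$. For a frozen estimate, the part of $y$ that carries the gradient changes sign after time $T$ and passes through the filter.

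With the quadrature dither, (10) is a scheme (2) with

$$p_0=\mathrm e^{\delta T}-\mathrm e^{-\delta T}\mathrm e^{-\lambda T},\qquad r_0=1-\mathrm e^{-\lambda T}.$$

Design I is of integrator type, and Design II adds a first-order low-pass filter.

To start the scheme, hold $\hat\theta=\hat\theta(0)$ on $[-2T,0]$ and set

$$\eta(t)=\tfrac12\big[y(t-T)+y(t-2T)\big],\qquad t\in[0,T),\tag{11}$$

with $\dot{\hat\theta}(0)=0$ in Design II.

**Theorem 3.** *Let A1 and (9) hold, and let $Q^*$ be arbitrary. For both designs, all locally bounded solutions of the linearization of (1), (10) about the rest solution are $\mathrm O(\mathrm e^{-\delta t})$. Moreover, there are $\varrho,C>0$ such that the solutions of (1), (10), (11) with $|\hat\theta(0)-\theta^*|\le\varrho a$ satisfy*

$$|\hat\theta(t)-\theta^*|\le C\mathrm e^{-\delta t}|\hat\theta(0)-\theta^*|,\qquad t\ge0.\tag{12}$$

*In Design II, $\varrho$ and $C$ depend only on $\kappa$. In Design I, they depend only on $\kappa$ and $n$.*

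**Proof.** See Appendix A4. ∎

**Remark 4.** Any prescribed ball of initial errors can be covered by increasing $a$, with no change in $\delta$ or $\Omega$. The price is a larger dither in the input, while the estimate still converges exactly. We have not computed $\varrho$ and $C$ numerically.

Let $\delta^*$ be the supremum of the rates guaranteed by schemes (2), over all filters, amplitudes and frequencies up to $\Omega$. Let $\delta^*_{\rm int}$ be the same supremum over schemes of integrator type.

**Corollary 1.** *For every even $n\ge4$ and every $\kappa>1$,*

$$\frac{\Omega}{10(n-1)\sqrt\kappa}\le\delta^*\le\frac{2\sqrt\kappa\,\Omega}{(n-2)(\kappa-1)}.\tag{13}$$

*If $2\le\kappa\le2^{\sqrt n}$, then, with an absolute constant $C_1$,*

$$\frac{\Omega}{10(n-1)\kappa(3+\ln n)}\le\delta^*_{\rm int}\le\frac{C_1\Omega}{n\kappa\ln n}.\tag{14}$$

**Proof.** The lower bounds follow from Theorem 3 with $\Delta=2\Omega/(n-1)$. The upper bound in (13) is (4).

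It remains to prove the upper bound in (14). For bounded $n$, $\kappa$ is also bounded and (13) suffices, so let $n$ be large. If at least $m/2$ frequencies lie in $[2^{-\sqrt n}\Omega,\Omega]$, apply (6) with $P=\sqrt n$. Otherwise two frequencies are within $2^{-\sqrt n}\Omega/(m/2-1)$ of each other. Then (4) gives

$$\delta\le\frac{2\cdot2^{-\sqrt n/2}\,\Omega}{\kappa(m/2-1)},$$

which is of smaller order than required. ∎

### B. Examples

*1) Quadrature dither.* Let $n=100$, $\Omega=1$ and $\omega_j=(j-\frac12)\Delta$ with $\Delta=2/99$. For these frequencies,

$$\frac1m\sum_{j\ne k}A_{jk}\ge\frac2\Delta\Big(\sum_{k=1}^m\frac1k-1-\ln2\Big)>\frac{5.61}\Delta.$$

The table lists rounded values of the proved bounds.

| Decay rate | $\kappa=10^2$ | $\kappa=10^4$ |
|---|---|---|
| Limit for all filters (Theorem 1) | $2.0\cdot10^{-3}$ | $2.0\cdot10^{-4}$ |
| Guaranteed by Design II | $1.0\cdot10^{-4}$ | $1.0\cdot10^{-5}$ |
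| Limit for integrator type (Theorem 2) | $1.1\cdot10^{-4}$ | $1.1\cdot10^{-6}$ |
| Guaranteed by Design I | $1.3\cdot10^{-6}$ | $1.3\cdot10^{-8}$ |

For $\kappa=10^4$, Design II is more than eight times faster in the worst case than every scheme of integrator type with these frequencies.

*2) Sine dither.* Consider (7) with $k_i=k$, $a_i=a>0$ and distinct frequencies that are multiples of $2\pi/\varepsilon$. The conditions of [9, Theorem 1] imply, for some $\sigma>0$,

$$\delta\le|k|H_m,\qquad\frac{\varepsilon\,nk^2H_M^2(\sigma+a\sqrt n)^3}{a^2\delta}<\sigma.$$

We have $\sigma/(\sigma+a\sqrt n)^3\le4/(27a^2n)$ and $\Omega\ge2\pi n/\varepsilon$. Hence the certified rate is below $2\Omega/(27\pi n^3\kappa^2)$, however small the initial error. Design II, also with one sine per input, guarantees $\Omega/(10(2n-1)\sqrt\kappa)$. Under the two requirements of Remark 3, no tuning of (7) reaches this order in $\kappa$.

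## IV. Conclusion

For ES of quadratic maps with quadrature dithers and time-invariant filters, the best worst-case local decay rate is of order $\Omega/(n\sqrt\kappa)$ when $\kappa\ge2$. For schemes of integrator type and $2\le\kappa\le2^{\sqrt n}$, it is of order $\Omega/(n\kappa\ln n)$. One delay and one first-order filter suffice to reach the first order.

The exact constants remain unknown: the two sides of (13) differ by a factor of about $20$ for large $n$ and $\kappa$. We have not proved a limit for arbitrary filters with one sine per input. Schemes that estimate and invert the Hessian [21], as well as measurement noise, are also outside the present analysis.

## Appendix

### A1: Proof of Theorem 1

For $h\in\mathcal H=[H_m,H_M]^m$, take

$$H=\operatorname{diag}\{h_1,h_1,\dots,h_m,h_m\},\qquad Q^*=-\tfrac12\sum_jh_j|a_j|^2.$$

When $\hat\theta\equiv\theta^*$, each pair of inputs moves on a circle and $y\equiv0$. Thus the rest solution exists. Set

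$$\lambda_j=-\mathrm i\omega_j,\qquad z_j=\mathrm e^{\lambda_jt}\xi_j,\qquad d_j(\lambda)=(\lambda-\lambda_j)p_j(\lambda-\lambda_j),\qquad g_j(\lambda)=r_j(\lambda-\lambda_j).$$

Define $\lambda_{-j},z_{-j},a_{-j}$ by complex conjugation. Let $d_{-j}(\lambda)=\overline{d_j(\bar\lambda)}$ and $g_{-j}(\lambda)=\overline{g_j(\bar\lambda)}$. With $k$ ranging over $\pm1,\dots,\pm m$, system (3) becomes the time-invariant system

$$d_k(D)z_k=g_k(D)u,\qquad p_0(D)u=\tfrac12r_0(D)\sum_kh_{|k|}\bar a_kz_k.$$

Its characteristic determinant is the entire function

$$\chi_h=p_0\prod_kd_k-\frac{r_0}2\sum_kh_{|k|}\bar a_kg_k\prod_{l\ne k}d_l.\tag{15}$$

It is affine in $h$. Since $d_j(\lambda_j)=0$, we also have

$$\chi_h(\lambda_j)=c_jh_j,\tag{16}$$

with $c_j$ independent of $h$.

A zero $\lambda$ of $\chi_h$ gives a nonzero solution of the complexified system that is proportional to $\mathrm e^{\lambda t}$. In the coordinates $(\operatorname{Re}z_j,\operatorname{Im}z_j,u)$ the system has real coefficients, so the real and imaginary parts of this solution yield solutions of (3). If $\operatorname{Re}\lambda>-\delta$, they cannot both be $\mathrm O(\mathrm e^{-\delta t})$. Hence, for all $h\in\mathcal H$, $\chi_h$ has no zero in $\Pi=\{\operatorname{Re}\lambda>-\delta\}$. In particular, $c_j\ne0$.

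Let $h,h'\in\mathcal H$. Suppose that $\chi_h(\lambda)/\chi_{h'}(\lambda)=-\tau\le0$ at some $\lambda\in\Pi$. Then $\chi_{h''}(\lambda)=0$ for $h''=(h+\tau h')/(1+\tau)\in\mathcal H$, which is impossible. Therefore the principal square root

$$\Phi=(\chi_h/\chi_{h'})^{1/2}$$

maps $\Pi$ holomorphically into the open right half-plane. By the Schwarz–Pick lemma, for $\lambda,\lambda'\in\Pi$,

$$\left|\frac{\Phi(\lambda)-\Phi(\lambda')}{\Phi(\lambda)+\overline{\Phi(\lambda')}}\right|\le\left|\frac{\lambda-\lambda'}{\lambda+\overline{\lambda'}+2\delta}\right|,\qquad|\Phi'(\lambda)|\le\frac{\operatorname{Re}\Phi(\lambda)}{\operatorname{Re}\lambda+\delta}.\tag{17}$$

Choose $h_j=h'_{j+1}=H_M$ and $h_{j+1}=h'_j=H_m$. By (16), $\Phi(\lambda_j)=\sqrt\kappa$ and $\Phi(\lambda_{j+1})=1/\sqrt\kappa$. With $d=\omega_{j+1}-\omega_j$, the first inequality in (17) reads

$$\frac{\kappa-1}{\kappa+1}\le\frac d{\sqrt{d^2+4\delta^2}},$$

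that is, $\delta\le d\sqrt\kappa/(\kappa-1)$. Some gap $d$ is at most $\Omega/(m-1)$, and (4) follows. ∎

### A2: Proof of Theorem 2

We keep the notation of Appendix A1. Now $d_k=\lambda-\lambda_k$, and the $g_k$ are constants. With $\rho_k=-\bar a_kg_k/2$,

$$\chi_h=(p_0+r_0\Lambda_h)\prod_k(\lambda-\lambda_k),\qquad\Lambda_h(\lambda)=\sum_k\frac{h_{|k|}\rho_k}{\lambda-\lambda_k}.$$

Since $c_j\ne0$, we have $r_0(\lambda_j)\rho_j\ne0$.

Fix $j\ge1$ and take $h_j=h'_j=H_m$. In the identity

$$\Phi^2-1=\frac{r_0\Lambda_{h-h'}}{p_0+r_0\Lambda_{h'}},$$

the numerator is holomorphic at $\lambda_j$. The denominator has a simple pole there, with residue $r_0(\lambda_j)H_m\rho_j$. Hence $\Phi(\lambda_j)=1$ and, with indices positive from now on,

$$2H_m\rho_j\Phi'(\lambda_j)=\sum_{k\ne j}(h_k-h'_k)t_k,\qquad t_k=\frac{\rho_k}{\mathrm i(\omega_k-\omega_j)}-\frac{\bar\rho_k}{\mathrm i(\omega_k+\omega_j)}.$$

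Note that $|t_k|\ge A_{jk}|\rho_k|$.

The mean over $\phi$ of $\sum|\operatorname{Re}(\mathrm e^{\mathrm i\phi}t_k)|$ equals $\frac2\pi\sum|t_k|$. So there are signs with $|\sum\pm t_k|\ge\frac2\pi\sum|t_k|$. Choose $h_k-h'_k=\pm(H_M-H_m)$ accordingly. Since $|\Phi'(\lambda_j)|\le1/\delta$ by (17), we obtain

$$\delta(\kappa-1)\sum_{k\ne j}A_{jk}\frac{|\rho_k|}{|\rho_j|}\le\pi.$$

Drop the terms with $k\notin J$ and sum over $j\in J$. Using $A_{jk}=A_{kj}>0$ and $x+1/x\ge2$, we arrive at (5).

For (6), relabel the $q$ frequencies as $\omega_1<\dots<\omega_q$, and fix an integer $1\le l\le q/(2P+2)$. Telescoping gives

$$\sum_{j=1}^{q-l}(\omega_{j+l}-\omega_j)\le l\Omega,\qquad\sum_{j=1}^{q-l}\log_2\frac{\omega_{j+l}}{\omega_j}\le lP.$$

Thus at least $q-l-lP\ge q/2$ indices $j$ satisfy $\omega_{j+l}\le2\omega_j$. For these indices, $A_{j,j+l}\ge\frac23(\omega_{j+l}-\omega_j)^{-1}$. By the Cauchy–Schwarz inequality, their contributions add up to at least $q^2/(6l\Omega)$. Summing over $l$ and counting both orders of each pair, we get

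$$\sum_{j\ne k}A_{jk}\ge\frac{q^2}{3\Omega}\ln\frac q{2P+2}.$$

Substitution into (5) gives (6). ∎

### A3: Proof of Proposition 1

Write (7) as $\dot{\hat\theta}=b(t)y$, and let $g=H_m(\theta-\theta^*)$. The linearization is $\dot\xi=bg^{\mathrm T}\xi$. Since $\dot y=g^{\mathrm T}(\dot S+by)$ and $y\ge Q^*>0$, its trace is

$$g^{\mathrm T}b=\frac{\mathrm d}{\mathrm dt}\ln y-\frac{g^{\mathrm T}\dot S}y.$$

By Liouville's formula, the transition matrix $\Psi$ satisfies

$$n\ln\|\Psi(t)\|\ge\ln\det\Psi(t)\ge\ln\frac{Q^*}{y(0)}-\int_0^t\frac{|g|}y|\dot S|\,\mathrm d\tau.$$

The time average of $|\dot S|$ is at most $\Omega|a|/\sqrt2$. From $y=Q^*+|g|^2/(2H_m)$ we get

$$\frac{|g|}y\le\sqrt{\frac{H_m}{2Q^*}},\qquad\limsup_{t\to\infty}\frac{|g|}y\le\frac{H_mR}{Q^*}.$$

Dividing by $t$ and letting $t\to\infty$ gives (8). ∎

### A4: Proof of Theorem 3

By scaling time and output, we may assume $\Delta=1$, $T=2\pi$ and $H_M=1$. Then

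$$\begin{aligned}
&\text{Design I:}&&\gamma=\frac1{10(3+\ln n)},&&\gamma H_m=2\delta,&&\delta\le\tfrac1{60};\\
&\text{Design II:}&&\gamma=\frac1{25},&&\gamma H_m=16\delta^2,&&\delta\le\tfrac1{20}.
\end{aligned}$$

The symbol $\lesssim$ denotes an inequality up to a constant that depends only on $\kappa$ in Design II, and only on $\kappa$ and $n$ in Design I. In Design I, omit $\dot x$ from all states and bounds.

**Step 1: The period map.** Put $x=(\hat\theta-\theta^*)/a$ and $\tilde\eta=(\eta-y_e)/a^2$. System (10) becomes

$$\begin{gathered}
\ell(D)x=-\gamma\mathrm e^{-\delta T}s\,(v-\tilde\eta),\qquad\tilde\eta(t+T)=\beta\tilde\eta(t)+(1-\beta)v(t),\\
v=s^{\mathrm T}Hx+\tfrac12x^{\mathrm T}Hx.
\end{gathered}\tag{18}$$

The linearization is obtained by taking $v=s^{\mathrm T}Hx$. If $(x,\tilde\eta)$ is a solution, then so is $(-x(\cdot+T),\tilde\eta(\cdot+T))$. Hence

$$X_k=\big((-1)^kx(kT),\ (-1)^k\dot x(kT),\ \tilde\eta(kT+\cdot)\big)$$

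obeys an autonomous recursion. Let $\mathcal A$ be the operator of the linearized recursion on $\mathbf C^n\times\mathbf C^n\times L^2$.

For $k\in\mathbf Z$, define

$$B_kf=\frac1T\int_0^T\mathrm e^{-\mathrm ikt}s(t)f(t)\,\mathrm dt,\qquad B_k^*c=\mathrm e^{\mathrm ikt}s^{\mathrm T}c.$$

By (9) and Parseval's identity,

$$\|B_k^*c\|=|c|,\qquad\|B_k\|=1,\qquad\sum_k|B_kf|^2\le2n\|f\|^2.\tag{19}$$

We claim that the solutions of $\ell(D)x=-\gamma\mathrm e^{-\delta T}s(s^{\mathrm T}Hx+f)$ on $[0,T]$ satisfy

$$\sup|x|+\sup|\dot x|+\|s^{\mathrm T}Hx\|\lesssim|x(0)|+|\dot x(0)|+\|f\|.\tag{20}$$

In Design I, this follows from $|s|^2\le2n$ and Gronwall's inequality. In Design II, let $\|\cdot\|_t$ denote the norm of a function truncated to $[0,t]$. Write $x(\tau)=x(0)+\int_0^\tau\dot x$. Minkowski's inequality and (19) give

$$\|s^{\mathrm T}Hx\|_t\le|x(0)|+\int_0^t|\dot x|\,\mathrm d\tau.$$

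The variation of constants formula for $\dot x$ and (19) give

$$|\dot x(t)|\le|\dot x(0)|+\gamma T\big(\|s^{\mathrm T}Hx\|_t+\|f\|\big).$$

Gronwall's inequality now yields (20).

Apply (20) with $f=\frac12x^{\mathrm T}Hx-\tilde\eta$. By a continuation argument, for small $\|X_k\|$ the solution of (18) exists on $[kT,(k+1)T]$ and satisfies $|x|\lesssim\|X_k\|$ there. Applying (20) to its difference from the linearized solution, we obtain

$$\|X_{k+1}-\mathcal AX_k\|\lesssim\|X_k\|^2.\tag{21}$$

**Step 2: Interaction between harmonics.** Let $\mathcal S=\{\lambda=\sigma+\mathrm i\nu:\ \sigma\ge-\delta,\ |\nu|\le\frac12\}$. For $\lambda\in\mathcal S$, define

$$w=\frac{\cosh\pi\lambda}{\cosh\pi(\lambda+2\delta)},\qquad F_k=\frac1{\ell(\lambda+\mathrm ik)}\ \ (k\ne0),\qquad E=\gamma\sum_{k\ne0}F_kB_k^*HB_k.$$

Since $|\cosh\pi\lambda|^2=\sinh^2\pi\sigma+\cos^2\pi\nu$, we have $|w|\le1$. Also, $0\le B_k^*HB_k\le I$.

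In Design I, $\sum_{0<|k|\le n}|F_k|\le4+2\ln n$. For $|k|>n$ we have $|F_k|\le1/n$. By the last inequality in (19), these remaining terms add up to an operator of norm at most $2\gamma$. Hence $\|E\|\le0.2$.

In Design II, $|F_k|\le(\nu+k)^{-2}$. The function

$$\Sigma(\nu)=\sum_{k\ne0}(\nu+k)^{-2}=\frac{\pi^2}{\sin^2\pi\nu}-\frac1{\nu^2}$$

is even and convex on $[-\frac12,\frac12]$, with $\Sigma(\frac12)<6$ and $\Sigma(\frac14)<3.75$. Hence $\|E\|\le0.24$ on $\mathcal S$, and $\|E\|\le0.15$ when $|\nu|\le\frac14$.

**Step 3: A scalar inequality.** We show that, for $\lambda\in\mathcal S$, $h\in[H_m,1]$ and every unit vector $g\in L^2$,

$$|\ell(\lambda)+\gamma hM|\gtrsim1,\qquad M=w\big\langle(I+wE)^{-1}g,g\big\rangle.\tag{22}$$

Let $C_0=\cosh2\pi\delta$ and $S_0=\sinh2\pi\delta$. For $|\lambda|\le0.23$ we have $w\ne0$ and $w^{-1}=C_0+S_0\tanh\pi\lambda$. For such $\lambda$, put

$$N=w^{-1}I+E,\qquad\psi=\frac{N^{-1}g}{\|N^{-1}g\|},\qquad\mu=\langle N\psi,\psi\rangle.$$

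Then

$$M=\bar\mu/\|N\psi\|^2.\tag{23}$$

We will use $|\tanh\pi\lambda|\le\tan\pi|\lambda|$ and

$$\tanh\pi\lambda=\frac{\sinh2\pi\sigma+\mathrm i\sin2\pi\nu}{\cosh2\pi\sigma+\cos2\pi\nu}.\tag{24}$$

Suppose that (22) fails. Then its left-hand side tends to zero along a sequence of data with $\kappa$ fixed, and with $n$ also fixed in Design I. Since $|M|\le1/(1-\|E\|)$, the triples $(\lambda,h,M)$ are bounded. A subsequence converges to a triple with

$$\ell(\lambda)=-\gamma hM.\tag{25}$$

*Design I.* In the limit, $|\lambda|\le\gamma/0.8<0.05$. Whenever $|\lambda|\le0.05$, we have $|w^{-1}-1|\le0.023$, and so $\|N-I\|\le0.223$. By (23),

$$\operatorname{Re}M\ge0.777/1.223^2>0.51.$$

This bound passes to the limit. Then (25) gives $\sigma\le-0.51\gamma H_m<-\delta$, a contradiction.

*Design II.* On $\mathcal S$ we have $|\lambda+4\delta|\ge|\lambda|$. Thus, in the limit,

$$|\lambda|^2\le\gamma h|M|\le\frac{0.04}{0.76}<0.23^2<0.053.\tag{26}$$

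Consider any data with $|\lambda|\le0.23$, and put $\alpha=\sigma+2\delta\ge\delta$. We have $C_0\le1.05$, $S_0\le6.4\delta\le0.32$ and $\tan(0.23\pi)<0.882$. By (24),

$$\operatorname{Re}w^{-1}\ge C_0-\frac{S_0^2}{C_0}=\frac1{C_0}\ge0.95,\qquad|\operatorname{Im}w^{-1}|\le S_0\tan\pi|\nu|\le25\,\alpha|\nu|.$$

Since $\ell(\lambda+\mathrm ik)=(\alpha+\mathrm i(\nu+k))^2-4\delta^2$, we also have

$$\gamma\sum_{k\ne0}|\operatorname{Im}F_k|\le\frac{2\alpha}{25}\sum_{k\ne0}|\nu+k|^{-3}\le\frac{2\alpha}{25}\cdot\frac43\cdot3.75=0.4\,\alpha.$$

Consequently,

$$\operatorname{Re}\mu\ge0.8,\qquad|\operatorname{Im}\mu|\le\alpha(25|\nu|+0.4),\qquad\|N\|\le1.05+0.32\cdot0.882+0.15<1.5.$$

By (23),

$$\operatorname{Re}M\ge\tfrac13,\qquad|\operatorname{Im}M|\le\alpha\big(32|\nu|+\tfrac12\big)\operatorname{Re}M.\tag{27}$$

In view of (26), these inequalities hold eventually along the sequence, and hence in the limit.

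For the limit triple, let $G=\gamma h\operatorname{Re}M$. By (26) and (27), $4\delta^2\le G\le0.053$. The real part of (25) is

$$\nu^2=\alpha^2+G-4\delta^2.$$

It gives $|\nu|\ge\alpha\ge\delta$, and then

$$G\le\nu^2+3\delta^2\le|\nu|(|\nu|+3\delta)\le0.38|\nu|.$$

The imaginary part of (25), together with (27), now yields

$$2\alpha|\nu|=\gamma h|\operatorname{Im}M|\le\alpha G\big(32|\nu|+\tfrac12\big)\le(1.696+0.19)\,\alpha|\nu|.$$

This is impossible because $\alpha|\nu|>0$. Thus (22) holds.

**Step 4: The resolvent of $\mathcal A$.** Let $|z|\ge\mathrm e^{-\delta T}$, and write $z=-\mathrm e^{\lambda T}$ with $\lambda\in\mathcal S$. Suppose that

$$(z-\mathcal A)X=Y=(Y_1,Y_2,Y_3),$$

where either $Y=0$ or $|z|=\mathrm e^{-\delta T}$. We show that $\|X\|\lesssim\|Y\|$.

Let $(x,\tilde\eta)$ be the linearized solution on $[0,T]$ that starts from $X$, and let $v=s^{\mathrm T}Hx$. Then

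$$x(T)=\mathrm e^{\lambda T}x(0)+Y_1,\qquad\dot x(T)=\mathrm e^{\lambda T}\dot x(0)+Y_2,\qquad\tilde\eta=\frac{(1-\beta)v+Y_3}{z-\beta}.\tag{28}$$

Since $\mathrm e^{-\delta T}(z-1)/(z-\beta)=w$, it follows that

$$\mathrm e^{-\delta T}(v-\tilde\eta)=wv-\frac{\mathrm e^{-\delta T}Y_3}{z-\beta}.$$

Let $x^Y$ be the cubic polynomial with $x^Y(0)=\dot x^Y(0)=0$, $x^Y(T)=Y_1$ and $\dot x^Y(T)=Y_2$, where $Y_2=0$ in Design I. The function $\mathrm e^{-\lambda t}(x-x^Y)$ satisfies periodic boundary conditions. Its Fourier coefficients $x_k$ are summable and obey

$$\ell(\lambda+\mathrm ik)x_k=-\gamma B_k\zeta+\varphi_k,\qquad\zeta=w\sum_kB_k^*Hx_k+d.\tag{29}$$

Here $\varphi_k$ are the Fourier coefficients of $\varphi=-\mathrm e^{-\lambda t}\ell(D)x^Y$, and

$$d=\mathrm e^{-\lambda t}\Big(ws^{\mathrm T}Hx^Y-\frac{\mathrm e^{-\delta T}Y_3}{z-\beta}\Big).$$

The polynomial $x^Y$ is a combination of $Y_1,Y_2$ with fixed scalar polynomial coefficients. So (19) gives $\|d\|+\|\varphi\|\lesssim\|Y\|$.

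Eliminating $x_k$, $k\ne0$, from (29), we obtain

$$(I+wE)\zeta=wB_0^*Hx_0+d',\qquad\|d'\|\le\|d\|+\sum_{k\ne0}|F_k||\varphi_k|\lesssim\|Y\|.\tag{30}$$

Substitute $\zeta$ into (29) with $k=0$, and take the inner product with $Hx_0$. If $x_0\ne0$, the result is

$$|\ell(\lambda)+\gamma hM|\;x_0^*Hx_0\lesssim|x_0|\,\|Y\|,$$

where $h=|Hx_0|^2/(x_0^*Hx_0)\in[H_m,1]$ and $M$ corresponds to $g=B_0^*Hx_0/|Hx_0|$. By (22), $|x_0|\lesssim\|Y\|$.

Now (30) gives $\|\zeta\|\lesssim\|Y\|$, and (29) gives $\sum|x_k|\lesssim\|Y\|$. For the latter bound, use $\sum|F_k|\le6$ in Design II, and the Cauchy–Schwarz inequality with (19) in Design I. By (19) and (28),

$$\sup|x|+\|v\|+\|\tilde\eta\|\lesssim\|Y\|.$$

In Design II we also have $|\dot x(t)-\mathrm e^{-4\delta t}\dot x(0)|\le\gamma T\|v-\tilde\eta\|$. Integration over $[0,T]$ gives $|\dot x(0)|\lesssim\|Y\|$. Hence $\|X\|\lesssim\|Y\|$.

**Step 5: Exponential decay.** The map $X\mapsto x$ is bounded into $H^1(0,T)$, and therefore compact into $L^2$. So $\mathcal A$ is a compact perturbation of $\operatorname{diag}\{0,0,\beta I\}$, and $z-\mathcal A$ is Fredholm of index zero for $|z|>\beta$.

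By Step 4, $z-\mathcal A$ is invertible for $|z|\ge\mathrm e^{-\delta T}$, and $\|(z-\mathcal A)^{-1}\|\lesssim1$ on the circle $|z|=\mathrm e^{-\delta T}$. Cauchy's formula on this circle gives

$$\|\mathcal A^k\|\lesssim\mathrm e^{-\delta Tk}.\tag{31}$$

By (20) and (31), the linearized solutions have $x,v=\mathrm O(\mathrm e^{-\delta t})$. Since $\beta<\mathrm e^{-\delta T}$, the recursion in (18) gives the same pointwise bound for $\tilde\eta$, and hence for $u$. This proves the first assertion.

For the nonlinear system, put $b_k=\mathrm e^{\delta Tk}\|X_k\|$. As long as the previous states are small, (21), (31) and the variation of constants formula give

$$b_k\le Kb_0+K\sum_{j<k}\mathrm e^{-\delta Tj}b_j^2,\qquad1\le K\lesssim1.$$

By induction, $b_k\le2Kb_0$ for all $k$ if $b_0$ is below a threshold that depends on the same parameters as $K$. Initialization (11) gives $\tilde\eta=\frac12x^{\mathrm T}(0)Hx(0)$ on $[0,T)$, so $b_0\le2|x(0)|$ when $|x(0)|\le1$. Together with the bound $|x|\lesssim\|X_k\|$ on $[kT,(k+1)T]$, this proves (12). ∎

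## References

[1] M. Krstić and H.-H. Wang, "Stability of extremum seeking feedback for general nonlinear dynamic systems," *Automatica*, vol. 36, pp. 595–601, 2000.

[2] M. Krstić, "Performance improvement and limitations in extremum seeking control," *Systems & Control Letters*, vol. 39, pp. 313–326, 2000.

[3] K. B. Ariyur and M. Krstić, *Real-Time Optimization by Extremum-Seeking Control*. Wiley, 2003.

[4] S. Michalowsky and C. Ebenbauer, "The multidimensional n-th order heavy ball method and its application to extremum seeking," in *Proc. IEEE Conf. Decision and Control*, 2014.

[5] J. I. Poveda and N. Li, "Robust hybrid zero-order optimization algorithms with acceleration via averaging in time," arXiv:1909.00265.

[6] G. Bousquet and J.-J. Slotine, "Large gain stability of extremum seeking and higher-order averaging theory," arXiv:1303.4474.

[7] I. Karafyllis and M. Krstić, "On the existence of periodic solutions with applications to extremum-seeking," arXiv:2602.13615.

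[8] Y. Zhu and E. Fridman, "Extremum seeking via a time-delay approach to averaging," *Automatica*, vol. 135, 2022.

[9] X. Yang and E. Fridman, "A robust time-delay approach to extremum seeking via ISS analysis of the averaged system," arXiv:2302.01732.

[10] A. Jbara, E. Fridman and X. Yang, "Extremum seeking of static maps in the presence of unknown large time-varying delays," arXiv:2604.04754.

[11] A. Tannenbaum, "Feedback stabilization of linear dynamical plants with uncertainty in the gain factor," *Int. J. Control*, vol. 32, pp. 1–16, 1980.

[12] V. Ugrinovskii, I. R. Petersen and I. Shames, "A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions," arXiv:2305.06593.

[13] W. Wu, J. Chen, M. R. Jovanović and T. T. Georgiou, "Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm," arXiv:2409.19882.

[14] B. T. Polyak, "Some methods of speeding up the convergence of iteration methods," *USSR Comput. Math. Math. Phys.*, vol. 4, no. 5, pp. 1–17, 1964.

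[15] B. Van Scoy and G. Bianchin, "Temporal variabilities limit convergence rates in gradient-based online optimization," arXiv:2510.12512.

[16] P. Oswald, "On the convergence rate of SOR: A worst case estimate," *Computing*, vol. 52, pp. 245–255, 1994.

[17] M. Bodson, A. Sacks and P. Khosla, "Harmonic generation in adaptive feedforward cancellation schemes," *IEEE Trans. Automatic Control*, vol. 39, 1994.

[18] S. Hara, Y. Yamamoto, T. Omata and M. Nakano, "Repetitive control system: A new type servo system for periodic exogenous signals," *IEEE Trans. Automatic Control*, vol. 33, 1988.

[19] M. Haring, N. van de Wouw and D. Nešić, "Extremum-seeking control for nonlinear systems with periodic steady-state outputs," *Automatica*, vol. 49, 2013.

[20] A. Scheinker and M. Krstić, "Extremum seeking with bounded update rates," *Systems & Control Letters*, vol. 63, pp. 25–31, 2014.

[21] A. Ghaffari, M. Krstić and D. Nešić, "Multivariable Newton-based extremum seeking," *Automatica*, vol. 48, pp. 1759–1767, 2012.
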